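# Convergence Rates for Learning from Aggregate Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning from aggregate observations*, a predictor for individuals is trained from one summary of each set of $K$ labels. Zhang et al. (2020) proved that maximum likelihood over a compact parameter space is *consistent up to an equivalence relation*, without a rate. We remove compactness of the parameter space and give rates for every aggregate function of $C$ classes. With no condition on the data distribution, the estimate and the truth approach an exactly equivalent pair at a polynomial rate. For $K\ge C^2$, the best worst-case exponent is $K^{-\Theta(C^2)}$, and maximum likelihood attains this order. If the class posteriors are linearly independent, every aggregate function instead gives the rate of supervised learning. In particular, triplet comparisons then recover the posteriors up to a permutation at the supervised rate.

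## 1 Introduction

Labels often reach a learner only after they have been combined. A data holder may release a group statistic, an assay may respond to several specimens at once, and an annotator may compare items without naming them. In each case we need to know what the summaries determine about individuals, and how many summaries it takes to learn it.

Zhang et al. (2020) gave a general answer to the first question. Their Proposition 5, based on Wald (1949), says that the maximum likelihood estimator (MLE) over a compact parameter space approaches the parameters equivalent to the true one. They computed this equivalence class for regression via mean and rank observations. For triplet comparison, they showed that it contains all permutations of the classes and can be larger. They did not study the speed of convergence.

In classification, later guarantees restrict either the aggregate function or the labels. Sharp rates are available for label proportions (Applebaum et al., 2025). For pairwise similarity, Nguyen et al. (2023) analyzed the estimator of Hsu et al. (2019) under anchor or scattering conditions. Wei et al. (2023) rewrote the classification risk for general aggregate functions, using weights that involve the unknown posterior. The closest general rates are those of Wang et al. (2023). They obtain error $\tilde O(N^{-1/K})$ from $N$ sets, and faster rates under further conditions. However, they require a classifier that predicts the aggregate without error. They also require distinct aggregates for distinct constant label tuples, which excludes similarity and triplet data. Work on *reasoning shortcuts* describes the likelihood maximizers and their relabeling symmetries when labels are determined by the input (Marconato et al., 2023; Bortolotti et al., 2025; Takemura et al., 2026).

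In statistics more broadly, rates for latent quantities are often obtained by inverting a Hellinger bound. In mixture models, such inverse bounds are governed by polynomial equations (Ho and Nguyen, 2016), and uniform rates can be much slower than pointwise ones (Heinrich and Kahn, 2018). Real algebraic geometry also underlies the theory of singular parametric models (Watanabe, 2009).

We follow the inverse-bound strategy, with the aim of covering all aggregate functions and arbitrary label noise. The unknown is a function, so the bounds must not depend on the number of model parameters.

We make three contributions. First, we prove consistency without a compact parameter space, and show that the distance to the true equivalence class can decay arbitrarily slowly. Second, we show that allowing the truth to move as well as the estimate gives a *distribution-free polynomial rate*, and we prove lower bounds on its exponent. Third, for posteriors of full rank, we determine the equivalence class and obtain the supervised rate. We then apply these results to the problems of Zhang et al. (2020).

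## 2 Problem setting

This section fixes the sampling model and attaches a symmetry group to each aggregate function. Table 1 previews the results.

**Table 1: Guarantees for the MLE.** Here $\kappa_N$ is the usual likelihood rate (Lemma 3). The two errors are given in Definition 5.

| Observation | Condition on the truth | Error | Guarantee |
|---|---|---|---|
| any under Assumption 2 | none | one-sided | tends to $0$ with $\kappa_N$ |
| any, in classification | none | two-sided | $\kappa_N^{2\beta}$, $\beta=(18K)^{-5C^2}$ |
| any, in classification | full rank | two-sided | $\kappa_N$ |
| finite symmetry group | full rank | one-sided | $\kappa_N$ |
| pairwise similarity | none | two-sided | $\kappa_N^{1/2}$ |
| triplet comparison (0/1 dissimilarity) | full rank | up to a permutation | $\kappa_N$ |

### 2.1 Notation

The feature $X$ has law $\mu$ on a standard Borel space $\mathcal X$. A *predictor* is a measurable map $f:\mathcal X\to\Theta$, where $\Theta$ is a subset of a Euclidean space. Given $X$, the target $Z$ has law $p(Z\mid f_0(X))$, where $f_0$ is the true predictor.

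In classification, $Z\in[C]=\{1,\dots,C\}$ and $\Theta$ is the probability simplex $\Delta$, with vertices $e_1,\dots,e_C$. We take $C,K\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|f\|^2=\mathbb E|f(X)|^2$. Predictors that agree almost everywhere are identified.

### 2.2 Assumptions

**Assumption 1 (Independent instances).** The pairs $(X_k,Z_k)$, $k\in[K]$, are i.i.d., and $Y=T(Z_{1:K})$ for a known function $T$. We observe $N$ independent copies of $(X_{1:K},Y)$.

This is the sampling model of Zhang et al. (2020).

**Assumption 2 (Continuous observation law).** The set $\Theta$ is compact. Given the parameters $\theta_{1:K}$ of the targets, $Y$ has a jointly measurable density $p(y\mid\theta_{1:K})$ with respect to a fixed $\sigma$-finite measure. This density is $L^1$-continuous in $\theta_{1:K}$.

Assumption 2 concerns the outputs of a predictor and places no restriction on its weights. It always holds in classification. We write $p_f(y\mid x_{1:K})=p(y\mid f(x_1),\dots,f(x_K))$.

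### 2.3 Aggregate function and its symmetries

In classification, $T$ extends to a multilinear map on $\mathbb R^C$:
$$
\mathcal T(v_1,\dots,v_K)_y=\sum_{z_{1:K}:\,T(z_{1:K})=y}\ \prod_{k=1}^K v_{k,z_k},
\qquad
p_f(\cdot\mid x_{1:K})=\mathcal T(f(x_1),\dots,f(x_K)).
\tag{1}
$$
Let $\mathcal N$ be the space of *invisible directions*, the vectors $v$ such that $\mathcal T$ vanishes whenever one of its arguments is $v$. Let $\pi$ be the orthogonal projection onto $V=\mathcal N^\perp$. Applying $\pi$ to the arguments does not change $\mathcal T$. Summing (1) over $y$ shows that the all-ones vector $\mathbf 1$ lies in $V$.

The *symmetry group* of $T$ is
$$
G=\{A:V\to V\text{ linear}:\ \mathcal T(A\,\cdot,\dots,A\,\cdot)=\mathcal T\text{ on }V^K,\ \ A^\top\mathbf 1=\mathbf 1\}.
$$
The kernel of any $A\in G$ lies in $\mathcal N\cap V=\{0\}$, so $G$ is indeed a group. We write $\operatorname{Aut}(T)$ for the permutation matrices whose relabeling of the classes leaves $T$ unchanged.

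We say that $f_0$ has *full rank* if $\mathbb E[\pi f_0(X)(\pi f_0(X))^\top]$ is positive definite on $V$. If the $C$ class posteriors are linearly independent functions, this holds for every $T$.

## 3 Estimation method

We keep the maximum likelihood method. Let $\mathcal F$ be a set of predictors, possibly depending on $N$, and put
$$
\ell_N(f)=\frac1N\sum_{i=1}^N\log p_f\big(y^{(i)}\mid x^{(i)}_{1:K}\big).
$$
The MLE $\hat f_N\in\mathcal F$ is any measurable choice with $\ell_N(\hat f_N)\ge\sup_{\mathcal F}\ell_N-\gamma$, where $\gamma\ge0$ is an optimization tolerance.

The likelihood controls the Hellinger distance between the observable laws,
$$
h^2(f,g)=\mathbb E\int\Big(\sqrt{p_f(y\mid X_{1:K})}-\sqrt{p_g(y\mid X_{1:K})}\Big)^2dy .
$$
The following bound is standard (Wong and Shen, 1995; T. Zhang, 2006).

**Lemma 3.** Suppose that each $p_f$, $f\in\mathcal F$, lies below one of $M$ nonnegative functions $q_m(x_{1:K},y)$ with $\mathbb E\int q_m\,dy\le1+\tau$. Let
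$$
a=\inf_{f\in\mathcal F}\mathbb E\,\mathrm{KL}\big(p(Z\mid f_0(X))\,\|\,p(Z\mid f(X))\big).
$$
Then
$$
\mathbb E\,h^2(\hat f_N,f_0)\le\kappa_N^2:=\frac{4\log M}{N}+4\tau+2Ka+2\gamma .
$$

In classification, a sup-norm $\eta$-net $\{f_m\}$ of $\mathcal F$ supplies such functions. Substituting $f_m+\eta\mathbf 1$ into (1) gives $\tau=(1+C\eta)^K-1$. Hence, for fixed $C,K$ and $\gamma\le1/N$, the rate $\kappa_N$ takes its familiar supervised values:

- For a finite model with $|\mathcal F|\ge2$ that contains $f_0$, it is $O(\sqrt{\log|\mathcal F|/N})$.
- For a model containing $f_0$ that is uniformly Lipschitz in $D$ bounded parameters, it is $O(\sqrt{D\log N/N})$.
- For $s$-Hölder posteriors on $[0,1]^D$ bounded away from zero, a suitable finite net gives $O(N^{-s/(2s+D)})$.

It remains to pass from $h$, which concerns sets, to an error for individuals.

## 4 Convergence of learning from aggregate observations

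This section states the general results. All proofs are in Appendix A.

**Definition 4 (Equivalent predictors).** We write $f\sim g$ if $h(f,g)=0$. The class $[f]$ is taken among all predictors.

When the expected log-likelihood of $f_0$ is finite, $[f_0]$ is exactly the set of predictors attaining that value.

**Definition 5 (Errors up to $\sim$).** The *one-sided error* and the *two-sided error* of $f$ are
$$
\operatorname{dist}(f,[f_0])=\inf_{f'\sim f_0}\|f-f'\|,
\qquad
\rho(f,f_0)=\inf_{f'\sim f_0'}\big(\|f-f'\|+\|f_0-f_0'\|\big).
$$
The second infimum ranges over both predictors $f'$ and $f_0'$.

The one-sided error is the function-space form of the error used by Zhang et al. (2020). We always have $\rho\le\operatorname{dist}$. If every equivalence class is a singleton, both errors equal $\|f-f_0\|$.

For a compact, continuously parametrized model containing $f_0$, convergence in either sense is equivalent to their parameter-space convergence, since all three are equivalent to $h\to0$. Our first result needs no such parametrization.

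**Theorem 6 (Consistency needs no compact parameter space).** Under Assumptions 1 and 2, every sequence of predictors with $h(f_n,f_0)\to0$ satisfies $\operatorname{dist}(f_n,[f_0])\to0$. Consequently, if $\kappa_N\to0$, then $\operatorname{dist}(\hat f_N,[f_0])\to0$ in probability.

In classification, one sequence of models therefore works for every $T$, $\mu$ and $f_0$. Enumerate the simple predictors with positive rational values over a countable generating algebra of $\mathcal X$, and let $\mathcal F$ consist of the first $N$. Martingale convergence gives $a\to0$, so $\kappa_N\to0$ for the exact MLE.

No rate can be added to Theorem 6, even for compact models.

**Proposition 7 (One-sided convergence can be arbitrarily slow).** Let $C=3$ and $T(z_1,z_2)=[z_1=z_2]$, and let $a_N\downarrow0$ be positive. There are a law $\mu$ and full-rank predictors $f_0,f_1,\dots$, with $f_N\to f_0$ uniformly, such that the following holds for all large $N$. Every estimator $\tilde f$ based on $N$ sets satisfies
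$$
\max_{f\in\{f_0,f_N\}}\mathbb E_f\operatorname{dist}(\tilde f,[f])\ge a_N .
$$

In this example, very rare instances decide which transformations of $f_0$ remain probability vectors. The two-sided error allows these instances to be changed at a small cost. Our main theorem shows that this is enough for every aggregate function.

**Theorem 8 (Every aggregate function has a distribution-free polynomial rate).** Let $\beta=(18K)^{-5C^2}$. There is a constant $\Lambda=\Lambda(C,K)$ such that, for every $T$ on $[C]^K$, every $\mu$, and all predictors $f,g$,
$$
\rho(f,g)\le\Lambda\,h(f,g)^{2\beta}.
$$
In particular, $\mathbb E\,\rho(\hat f_N,f_0)\le\Lambda\kappa_N^{2\beta}$ for every $f_0$.

The theorem assumes no identifiability, rank, margin or anchor condition. Its exponent is very small, and the next result shows that this is unavoidable even when the truth is fully identified.

**Theorem 9 (Lower bounds).** In each case below there are a function $T$ on $[C]^K$, a law $\mu$ on a finite set, and $c>0$ with the following property. For all large $N$ there are predictors $f^{(0)},f^{(1)}$, each alone in its equivalence class, such that every estimator $\tilde f$ satisfies
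$$
\max_{i\in\{0,1\}}\mathbb E_{f^{(i)}}\,\rho(\tilde f,f^{(i)})\ge cN^{-1/L}.
$$

(A) For all $C,K\ge2$, one may take $L=K^{C-1}$.

(B) Let $r\ge1$, $s\ge2$ and $b\ge3$ be integers, with $b$ odd, $r+2s+1\le C$ and $rb+4\le K$. Then one may take $L=b^{rs}$. In this case the bound also holds for the excess misclassification risk.

To compare the two theorems, let $\beta^*(C,K)$ be the supremum of the exponents $\beta$ for which some $\Lambda$ has the following property. For every $T$, $\mu$, $N$ and finite model with $|\mathcal F|\ge2$, some estimator achieves
$$
\max_{f_0\in\mathcal F}\mathbb E\,\rho(\tilde f,f_0)\le\Lambda\,(\log|\mathcal F|/N)^\beta .
$$
The estimator may know $\mu$ and may leave $\mathcal F$.

**Corollary 10 (The worst-case exponent).** For all $C,K\ge2$,
$$
(18K)^{-5C^2}\le\beta^*(C,K)\le K^{-(C-1)}.
$$
If $K\ge C$, then $\beta^*\le3^{-C^2/24}$. If $K\ge C^2$, then $\beta^*\le K^{-C^2/32}$, and hence $\beta^*(C,K)=K^{-\Theta(C^2)}$ with absolute constants.

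The exponent $1/K$ that Wang et al. (2023) obtain in the realizable case thus has no counterpart for general identified posteriors. On the other hand, the slow exponents disappear at every truth of full rank.

**Theorem 11 (Full rank gives the supervised rate).** Let $T$ be any function on $[C]^K$, and let $f_0$ have full rank.

(A) $[f_0]=\{f:\ \pi f=A\pi f_0\text{ for some }A\in G\}$.

(B) $\rho(f,f_0)\le\Lambda h(f,f_0)$ for all predictors $f$.

(C) If $G$ is finite, then $\operatorname{dist}(f,[f_0])\le\Lambda h(f,f_0)$ for all $f$.

(D) Suppose that $\mathcal N=\{0\}$ and that each $e_c$ lies in the support of $f_0(X)$. Then $[f_0]=\{Pf_0:P\in\operatorname{Aut}(T)\}$. If each event $f_0(X)=e_c$ has positive probability, the bound in (C) holds even when $G$ is infinite.

In (B), $\Lambda$ depends only on $T$ and a lower bound on the least eigenvalue in the definition of full rank. In (C) and (D), it depends only on $T$ and the law of $f_0(X)$.

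By Lemma 3, each of these inequalities gives expected error at most $\Lambda\kappa_N$ for the MLE. The construction behind Proposition 7 shows that full rank alone does not give the one-sided bound.

## 5 Realizations of the general bounds

We now return to the observations considered by Zhang et al. (2020).

### 5.1 Classification via pairwise similarity

**Pairwise similarity** is $T(z_1,z_2)=[z_1=z_2]$. Here $\mathcal T(v,w)_1=v^\top w$, so $\mathcal N=\{0\}$ and $G$ consists of the orthogonal matrices fixing $\mathbf 1$. For this function, the worst-case exponent can be found exactly.

**Proposition 12 (Pairwise similarity has exponent $1/4$).** For every $\mu$ and all $f,g$,
$$
\rho(f,g)\le(2C+1)(2C)^{1/4}\,h(f,g)^{1/2}.
$$
Conversely, for all large $N$ there is a two-element model on which every estimator has worst-case expected two-sided error at least $\frac14(4CN)^{-1/4}$.

At full rank, Theorem 11 improves $\kappa_N^{1/2}$ to $\kappa_N$. Its part (D) carries the anchor condition of Nguyen et al. (2023), in population form, over to every aggregate function without invisible directions.

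### 5.2 Classification via triplet comparison

**Triplet comparison** is $T(z_1,z_2,z_3)=[d(z_1,z_2)<d(z_1,z_3)]$ for a dissimilarity $d$ between classes. Proposition 6 of Zhang et al. (2020) shows that recovery up to a permutation is the most one can expect when $d$ is invariant under relabeling. We show that it is achieved.

**Proposition 13 (Triplet comparison attains the supervised rate up to a permutation).** Suppose that one of the following holds.

(A) $d(i,j)=[i\ne j]$, and the class posteriors are linearly independent.

(B) $d(i,i)<d(i,j)$ whenever $i\ne j$, and $\Pr(f_0(X)=e_c)>0$ for every $c$.

Then $[f_0]=\{Pf_0:P\in\operatorname{Aut}(T)\}$, and
$$
\mathbb E\min_{P\in\operatorname{Aut}(T)}\|\hat f_N-Pf_0\|\le\Lambda\kappa_N,
$$
where $\Lambda$ depends only on $T$ and the law of $f_0(X)$. In case (A), $\operatorname{Aut}(T)$ contains all permutations.

Case (A) allows every instance to be highly ambiguous. For $C\ge3$, pairwise similarity cannot do this, because posteriors close to the center of $\Delta$ can be rotated freely.

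### 5.3 Regression via mean/rank observation

For Gaussian targets whose mean and variance lie in a compact subset of $\mathbb R\times(0,\infty)$, both **mean** and **rank observations** satisfy Assumption 2. Theorem 6 then gives consistency up to $\sim$ for growing models with $\kappa_N\to0$, including heteroscedastic ones. For a fixed variance, the classes computed by Zhang et al. (2020) turn this into $L^2$ consistency for means, and $L^2$ consistency up to a shift for ranks. Theorems 8 and 11 use finiteness of the label set, and we do not claim them for continuous targets.

## 6 Conclusions

We strengthened consistency up to an equivalence relation to finite-sample guarantees for every aggregate function of finitely many classes. The two-sided error of the MLE always obeys a polynomial bound, and at full rank it obeys the supervised bound. The order of $\log(1/\beta^*)$ is determined for $K\ge C^2$, and up to a factor $\log K$ for $C\le K<C^2$. For fixed $K$, it remains between $C$ and $C^2$. Our general constants are not explicit, and we have not addressed the cost of maximizing the likelihood.

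## 7 Broader impact

These results can help in choosing which summaries to collect when individual labels are unavailable. They also show that aggregation alone offers limited protection, since at full rank everything it identifies about the posteriors is learned at the usual rate. The lower bounds concern special distributions and are not privacy guarantees.

# Appendix

## A Proofs

Two elementary facts are used repeatedly. First, in classification,
$$
\varepsilon(f,g):=\big(\mathbb E\,|p_f(\cdot\mid X_{1:K})-p_g(\cdot\mid X_{1:K})|^2\big)^{1/2}\le2h(f,g),
\tag{2}
$$
because $|p-q|\le2|\sqrt p-\sqrt q|$ for $p,q\in[0,1]$.

The second is Le Cam's *two-point bound*. Suppose that two laws of the sample are within total variation $1/2$, and that the corresponding nonnegative losses sum to at least $\eta$ for every decision. Integrating against the minimum of the two laws shows that one of the risks is at least $\eta/4$. The total variation condition holds if the laws of a single set are within $1/(2N)$.

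### A.1 Proof of Lemma 3

Assume $a<\infty$, and fix $\bar f\in\mathcal F$ with finite expected KL divergence $\bar a$. Put $A_m=\mathbb E\int\sqrt{q_mp_{f_0}}\,dy$. Since $\ell_N(\bar f)>-\infty$ almost surely, a function $q_m$ with $A_m=0$ almost surely does not dominate $p_{\hat f_N}$. Discard these functions, and define
$$
S_m=\frac12\sum_{i=1}^N\log\frac{q_m(x^{(i)}_{1:K},y^{(i)})}{p_{f_0}(y^{(i)}\mid x^{(i)}_{1:K})}-N\log A_m .
$$
Then $\mathbb Ee^{S_m}=1$, so $\mathbb E\max_mS_m\le\log M$ by Jensen's inequality.

Choose $m$ with $p_{\hat f_N}\le q_m$. The squared $L^2$ distance from $\sqrt{q_m}$ to $\sqrt{p_{\hat f_N}}$ is at most $\tau$. Its squared distance to $\sqrt{p_{f_0}}$ is at most $2+\tau-2A_m$. Using $1-A_m\le-\log A_m$, we obtain
$$
h^2(\hat f_N,f_0)\le4\tau-4\log A_m\le4\tau+\frac{4S_m}{N}+2\big(\ell_N(f_0)-\ell_N(\bar f)+\gamma\big).
$$
By data processing, $\mathbb E[\ell_N(f_0)-\ell_N(\bar f)]\le K\bar a$. Take expectations and then the infimum over $\bar f$. ∎

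### A.2 Proof of Theorem 6

It suffices to show that every subsequence has a further subsequence along which the conclusion holds.

We use the compactness theorem for Young measures (Valadier, 1990). Since $\Theta$ is compact, there are a further subsequence and a measurable family $(\nu_x)$ of probability measures on $\Theta$ such that
$$
\mathbb E\,\varphi(X,f_n(X))\to\mathbb E\int\varphi(X,\theta)\,\nu_X(d\theta)
\tag{3}
$$
for every bounded $\varphi$ that is measurable in $x$ and continuous in $\theta$.

The same statement holds for $(f_n(X_1),\dots,f_n(X_K))$, with limit $\nu_{X_1}\otimes\dots\otimes\nu_{X_K}$. Indeed, by independence it holds for products $\prod_k\varphi_k(x_k,\theta_k)$. Their span is dense in $L^1(\mu^K;C(\Theta^K))$, and both sides are $1$-Lipschitz in that norm.

Apply this to
$$
\varphi(x_{1:K},\theta_{1:K})=\int\Big(\sqrt{p(y\mid\theta_{1:K})}-\sqrt{p_{f_0}(y\mid x_{1:K})}\Big)^2dy .
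$$
The limit integral is $\lim h^2(f_n,f_0)=0$. Let $S_x$ be the support of $\nu_x$. By continuity, for almost every $x_{1:K}$, the function $\varphi(x_{1:K},\cdot)$ vanishes on all of $S_{x_1}\times\dots\times S_{x_K}$. Hence *every* predictor $g$ with $g(x)\in S_x$ belongs to $[f_0]$.

The compact-valued map $x\mapsto S_x$ is measurable, because $S_x$ meets an open set $O$ exactly when $\nu_x(O)>0$. The measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19) gives a measurable choice $g_n(x)\in S_x$ of a point nearest to $f_n(x)$. Applying (3) to $\operatorname{dist}(\theta,S_x)^2$ yields $\|f_n-g_n\|\to0$, which proves the first claim.

It follows that for each $\eta>0$ there is $\eta'>0$ such that $h(f,f_0)<\eta'$ implies $\operatorname{dist}(f,[f_0])<\eta$. Lemma 3 and Markov's inequality give the second claim. ∎

### A.3 Proof of Proposition 7

Put $\theta_N=\sqrt{a_N}$ and $J_N=\lfloor1/(3\theta_N)\rfloor$. Let $\mathcal X=[3]\times\{2,3,\dots\}$, and give $(c,j)$ mass $w_j/3>0$. Since $J_N\to\infty$, we can choose the weights so that $w_2\ge1/2$ and $\sum_{j>J_N}w_j\le1/(4N)$ for all large $N$.

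With $u=\mathbf 1/3$, define
$$
f_0(c,j)=u+(1-1/j)(e_c-u).
$$
For $j\le J_N$, obtain $f_N(c,j)$ by rotating $f_0(c,j)$ about $u$ through the angle $\theta_N$ in the plane of $\Delta$. For $j>J_N$, put $f_N=f_0$. A rotated point moves by at most $\theta_N\le1/(3j)$, and its coordinates were at least $1/(3j)$. Thus $f_N$ is a predictor, and $f_N\to f_0$ uniformly.

The rotation preserves inner products. The laws of one set under $f_0$ and $f_N$ are therefore within total variation $2\sum_{j>J_N}w_j\le1/(2N)$.

All vertices lie in the supports of $f_0(X)$ and $f_N(X)$. Both predictors thus have full rank, and by Theorem 11(D), proved independently below, their classes consist of their permutations. The points with $j=2$ give $\|f_N-f_0\|\ge c'\theta_N$ for some $c'>0$. For $P\ne I$, we have $\|f_N-Pf_0\|\to\|f_0-Pf_0\|>0$. So for large $N$ the two classes are at distance at least $c'\theta_N\ge4a_N$, and the two-point bound applies. ∎

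### A.4 Proof of Theorem 8

We use the following inequality of Kurdyka and Spodzieja (2014), restated as (KS₂) by Kurdyka et al. (2014). If $\Phi$ is a real polynomial map of degree $D$ on $\mathbb R^m$ that has a zero, then there is $c>0$ such that
$$
|\Phi(x)|\ge c\left(\frac{\operatorname{dist}(x,\Phi^{-1}(0))}{1+|x|^2}\right)^{D(6D-3)^{m-1}}\quad\text{for all }x\in\mathbb R^m.
\tag{4}
$$
We reduce the problem to $O(C^2)$ variables, in a way that allows nonnegativity to be restored afterwards.

Implied constants below depend only on $T$. Up to renaming outputs, there are finitely many $T$ for given $C,K$, so the constants can be chosen to depend only on $C,K$. Let $\varepsilon=\varepsilon(f,g)$. If $\varepsilon=0$, then $\rho=0$, and in all cases $\rho\le\sqrt2$. We may therefore assume that $\varepsilon$ is positive and smaller than a suitable constant.

Put $n=2C$ and $U(x)=(f(x),g(x))\in\Delta\times\Delta\subset\mathbb R^n$. Define a multilinear map and a linear form on $\mathbb R^n$ by
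$$
B\big((a_1,b_1),\dots,(a_K,b_K)\big)=\mathcal T(a_{1:K})-\mathcal T(b_{1:K}),
\qquad
\psi(a,b)=\mathbf 1^\top a-\mathbf 1^\top b .
$$

**Step 1: a set on which $B$ is uniformly small.** Write $U=\sum_i\xi_im_i$, where the $\xi_i$ are at most $n$ orthonormal functions in $L^2(\mu)$ and $m_i\in\mathbb R^n$. The products $\prod_k\xi_{i_k}(X_k)$ are orthonormal, so
$$
\varepsilon^2=\sum_{i_1,\dots,i_K}|B(m_{i_1},\dots,m_{i_K})|^2 .
$$
Let $R=\varepsilon^{-1/(2K)}$ and
$$
S=\Big\{\sum_iz_im_i:|z|\le R\Big\}\cap(\Delta\times\Delta).
$$
The Cauchy–Schwarz and Markov inequalities give
$$
\sup_{S^K}|B|\le R^K\varepsilon=\varepsilon^{1/2},
\qquad
\Pr(U(X)\notin S)\le n\varepsilon^{1/K}.
\tag{5}
$$
In particular, the compact set $S$ is nonempty.

**Step 2: rescaling the coordinates.** Let $\sigma_j=\max_{u\in S}u_j$. For $u\in S$, define $v(u)_j=u_j/\sigma_j$ if $\sigma_j>0$, and $v(u)_j=1$ otherwise. Then $v(u)\in[0,1]^n$ and $u=\sigma\circ v(u)$, where $\circ$ is the coordinatewise product.

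Choose from $v(S)$ a basis of its span with maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). Pad it with zero vectors to a list $v_1,\dots,v_n$. By Cramer's rule,
$$
v(u)=\sum_i\lambda_i(u)v_i,\qquad|\lambda_i(u)|\le1,
$$
with continuous coefficients, taken to be zero on the padding.

For each $j$, some point of $v(S)$ has $j$-th coordinate $1$. Summing these $n$ points gives numbers $\omega_i$ with
$$
|\omega_i|\le n,\qquad\sum_i\omega_iv_i\ge\mathbf 1\quad\text{coordinatewise}.
\tag{6}
$$

**Step 3: correcting finitely many vectors.** For $s,w_1,\dots,w_n\in\mathbb R^n$, write $s^2=s\circ s$. Let $\Phi(s,w_{1:n})$ list all the values
$$
B(s^2\circ w_{i_1},\dots,s^2\circ w_{i_K})\quad\text{and}\quad\psi(s^2\circ w_i).
$$
This polynomial map depends only on $T$. It has degree $3K$ in $m=n^2+n$ variables and vanishes at the origin.

The point $(\sqrt\sigma,v_{1:n})$ lies in $[0,1]^m$. Each $\sigma\circ v_i$ belongs to $S\cup\{0\}$, so (5) gives $|\Phi|\le n^{K/2}\varepsilon^{1/2}$ at this point. By (4), there is a zero $(s',v'_{1:n})$ of $\Phi$ within distance
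$$
\delta=O(\varepsilon^{1/(2L)}),\qquad L=3K(18K-3)^{m-1}.
$$
Let $W$ be the span of the vectors $(s')^2\circ v_i'$. By multilinearity, $B$ vanishes on $W^K$ and $\psi$ vanishes on $W$.

**Step 4: returning to probability vectors.** We may assume $n^2\delta\le1/2$. For $u\in S$, put
$$
v'(u)=\sum_i\lambda_i(u)v_i'+2n\delta\sum_i\omega_iv_i' .
$$
Every coordinate of the first sum is at least $-n\delta$. By (6), every coordinate of $\sum_i\omega_iv_i'$ is at least $1-n^2\delta\ge1/2$. Hence $v'(u)\ge0$, and $|v'(u)-v(u)|=O(\delta)$.

The vector $(s')^2\circ v'(u)$ is therefore nonnegative, belongs to $W$, and is within $O(\delta)$ of $u$. Since $\psi$ vanishes on $W$, its two blocks have the same sum, which is $1+O(\delta)$. Dividing by this sum gives a continuous map
$$
\Pi:S\to W\cap(\Delta\times\Delta),\qquad|\Pi(u)-u|=O(\delta).
$$
Outside $S$, let $\Pi$ take any fixed value in $\Pi(S)$.

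Define $(f',g')=\Pi(U)$. These are predictors, and $f'\sim g'$ because $B$ vanishes on $W^K$. By (5),
$$
\|f-f'\|+\|g-g'\|=O(\delta)+O(\varepsilon^{1/(2K)})=O(\varepsilon^{1/(2L)}).
$$
Finally, $m=4C^2+2C\le5C^2$, so $4L\le(18K)^m\le1/\beta$. Together with (2), this proves the inequality. The bound for the MLE follows from Lemma 3 and Jensen's inequality. ∎

### A.5 Proof of Theorem 9

Both constructions realize the classical chain $x_{k+1}=x_k^b$, which produces large Łojasiewicz exponents (see Kollár, 1999). Our task is to encode the chain in a deterministic aggregate function while keeping the truth identified.

**Part (A).** Name the classes $0,\dots,m$, where $m=C-1$. Let $T(z_{1:K})=z_1$ if $z_1=0$ or all labels agree, and let $T(z_{1:K})=z_1-1$ otherwise. For $1\le c\le m$,
$$
\Pr(Y\ge c\mid x_{1:K})=\sum_{j>c}f_j(x_1)+\prod_{k=1}^Kf_c(x_k),
\tag{7}
$$
where subscripts denote coordinates.

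Suppose that $f\sim g$ and $f_j=g_j$ for $j>c$. Then the products in (7) agree. Integrating over all variables shows that $f_c$ and $g_c$ have the same mean. If this mean is zero, both vanish. Otherwise, integrating over $x_2,\dots,x_K$ gives $f_c=g_c$. Downward induction and normalization yield $f=g$. Thus all equivalence classes are singletons, and $\rho$ is the $L^2$ distance.

Let $\mathcal X$ be a single point. For small $t>0$, we define probability vectors $a,a'$ starting from $(a_m,a_m')=(t,0)$. Write $E_c=\sum_{j>c}(a_j-a_j')$, and for $c=m-1,\dots,1$ set
$$
(a_c,a_c')=\begin{cases}(0,\ E_c^{1/K}),&E_c\ge0,\\ (|E_c|^{1/K},\ 0),&E_c<0.\end{cases}
$$
These entries tend to zero with $t$, and class $0$ receives the remaining mass. We have $E_{m-1}=t$ and $|E_{c-1}|=|E_c|^{1/K}-|E_c|$. Therefore
$$
|a-a'|\ge|E_0|=(1+o(1))\,t^{1/K^{m-1}}.
$$
The probabilities (7) under $a$ and $a'$ agree for $c<m$ and differ by $t^K$ for $c=m$. The total variation distance for one set is thus $t^K$. Take $t^K=1/(2N)$ and apply the two-point bound.

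**Part (B).** Here determinants let the chain run through all $m=rs$ entries of a matrix.

*The aggregate function.* Use reference classes $R_1,\dots,R_r$, hidden classes $H_1,\dots,H_s$, selector classes $S_1,\dots,S_s$, and a background class $O$. Any remaining classes are called spare. Number the pairs $(i,j)\in[s]\times[r]$ by $k=1,\dots,m$, with $(1,1)$ first.

Let $\lambda_0$ be the list $(R_1,\dots,R_r)$. For $k=(i,j)$, let $\lambda_k$ be this list with $R_j$ replaced by $H_i$. For a tuple $w$ of $r$ labels, let $\operatorname{sgn}_k(w)$ be the sign of the rearrangement if $w$ is a rearrangement of $\lambda_k$, and zero otherwise. Set $\operatorname{sgn}_{m+1}=0$.

Split the labels in positions $5,\dots,rb+4$ into blocks $w_1,\dots,w_b$ of length $r$, and ignore any later positions. Define
$$
\phi_k=\prod_{l=1}^b\operatorname{sgn}_k(w_l)-\operatorname{sgn}_{k+1}(w_1)\prod_{l=2}^b\operatorname{sgn}_0(w_l).
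$$
The block $w_2$ cannot be a rearrangement of both $\lambda_k$ and $\lambda_0$, so $\phi_k\in\{-1,0,1\}$.

The observation is $Y=(\bar z_3,\bar z_4,\zeta)$. Here $\bar z=z$, except that all hidden classes and $O$ are replaced by one blank symbol. We set $\zeta=0$ unless $\{z_1,z_2\}=\{S_1,S_2\}$ and $(z_3,z_4)=(S_i,R_j)$ for some $k=(i,j)$. In that event,
$$
\zeta=\begin{cases}\phi_k,&\phi_k\ne0,\\ +1,&\phi_k=0,\ z_1=S_1,\\ -1,&\phi_k=0,\ z_1=S_2.\end{cases}
$$
The first two positions act as the fair coin of von Neumann (1951).

*The observable law.* Let $\mu$ be uniform on $[r]$. Let $D_k(f)$ be the determinant of the $r\times r$ matrix with rows $(f_c(1),\dots,f_c(r))$, where $c$ runs through $\lambda_k$. Put $D_{m+1}=0$ and
$$
Q_k=D_k^b-D_{k+1}D_0^{b-1}.
$$
Let $\epsilon_l$ be the sign of the features in block $l$ if they form a permutation of $[r]$, and zero otherwise. The Leibniz formula gives $\mathbb E[\operatorname{sgn}_k(w_l)\mid x_{1:K}]=\epsilon_lD_k$.

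Write $u=f_{S_1}(x_1)f_{S_2}(x_2)$ and $u'=f_{S_2}(x_1)f_{S_1}(x_2)$. For $k=(i,j)$, independence yields
$$
\begin{aligned}
&\mathbb E\big[\zeta\,[Z_3=S_i,\,Z_4=R_j]\ \big|\ x_{1:K}\big]\\
&\qquad=f_{S_i}(x_3)f_{R_j}(x_4)\Big((u+u')\,\epsilon_1\cdots\epsilon_b\,Q_k+(u-u')\Pr(\phi_k=0\mid x_{5:K})\Big).
\end{aligned}
\tag{8}
$$

*Identification.* Call $f$ regular if $D_0(f)\ne0$ and every selector class has positive mean probability. We claim that a regular $f$ is alone in its class.

Let $g\sim f$. The conditional law of $\bar z_3$ shows that $f$ and $g$ agree on the reference, selector and spare classes. In (8), set the features of every block to $(1,\dots,r)$ and average over $x_1,\dots,x_4$. The term containing $u-u'$ vanishes, and the coefficient of $Q_k$ is positive and common to $f$ and $g$. Hence $Q_k(g)=Q_k(f)$ for every $k$.

Since $b$ is odd, downward induction gives $D_k(g)=D_k(f)$. Cramer's rule gives $f_{H_i}=\sum_j(D_{(i,j)}/D_0)f_{R_j}$, and likewise for $g$, so the hidden coordinates agree. The background coordinates agree by normalization, which proves the claim.

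*The two predictors.* For small $t>0$, let both predictors have zero spare coordinates and
$$
f_{R_j}(x)=\frac{[x=j]}3,\qquad f_{S_i}(x)=\frac1s\Big(\frac13-\frac t6\Big).
$$
For $k=(i,j)$, put $f^{(0)}_{H_i}(j)=0$ and $f^{(1)}_{H_i}(j)=\frac13t^{b^{k-1}}$. The class $O$ receives the remaining mass.

All $Q_k(f^{(0)})$ vanish. Since $D_k(f^{(1)})=t^{b^{k-1}}D_0$, we have $Q_k(f^{(1)})=0$ for $k<m$ and $Q_m(f^{(1)})=t^{b^m}D_0^b$. The conditional law of $(\bar z_3,\bar z_4,|\zeta|)$ is the same under both predictors, and $u=u'$. By (8), the total variation distance for one set is at most $t^{b^m}$. Choose $t^{b^m}=1/(2N)$.

As $t\to0$, both predictors tend to the same regular predictor, and regularity is an open condition. So there is $\eta>0$, independent of small $t$, such that all predictors within $\eta$ of either one are regular. For every $f$, it follows that
$$
\rho(f,f^{(i)})\ge\min\{\eta,\ \|f-f^{(i)}\|\}.
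$$
Since $\|f^{(0)}-f^{(1)}\|\ge t/(3\sqrt r)$, the two-point bound proves the claim for $\rho$.

At $x=1$, the most probable class is $O$ under $f^{(0)}$ and $R_1$ under $f^{(1)}$. In both cases its margin is at least $t/6$. The two excess risks of any classifier therefore sum to at least $t/(6r)$, and the two-point bound applies again. ∎

### A.6 Proof of Corollary 10

For a finite model containing $f_0$, the exact MLE has $\kappa_N^2=4\log|\mathcal F|/N$. The first display thus follows from Theorems 8 and 9(A). For $C<12$, it already implies the other two bounds.

Let $C\ge12$ and $s=\lfloor(C-1)/3\rfloor\ge C/4$. If $K\ge C$, apply Theorem 9(B) with $b=3$ and $r=\lfloor(C-4)/3\rfloor\ge C/6$. If $K\ge C^2$, take $r=s$ and let $b$ be the largest odd integer not exceeding $(K-4)/r$. Then
$$
b\ge\frac{3(K-4)}C-2\ge\frac KC\ge\sqrt K,
$$
so $b^{rs}\ge K^{C^2/32}$. ∎

### A.7 Proof of Theorem 11

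Write $F=\pi f_0$, and suppose that $\mathbb E[FF^\top]\succeq\lambda I$ on $V$ with $\lambda>0$. Let $\varepsilon=\varepsilon(f,f_0)$. By (2) and boundedness, it suffices to prove bounds of order $\varepsilon$ when $\varepsilon$ is small. Until part (C), constants depend only on $T$ and $\lambda$.

**Step 1: reduction to a linear map.** Least squares gives
$$
\pi f=AF+R,\qquad\mathbb E[RF^\top]=0,\qquad|A|=O(1).
$$
The function $\mathbf 1^\top\pi f=1=\mathbf 1^\top F$ is linear in $F$, so $A^\top\mathbf 1=\mathbf 1$. Write $A^*\mathcal T=\mathcal T(A\,\cdot,\dots,A\,\cdot)$, $F_k=F(X_k)$ and $R_k=R(X_k)$.

Expand $p_f-p_{f_0}$ according to the set of positions occupied by $R$. Terms with different sets are orthogonal in $L^2(\mu^K)$, as one sees by integrating over a position where the sets differ. Keeping the sets of size zero and one gives
$$
\varepsilon^2\ge\lambda^K|A^*\mathcal T-\mathcal T|^2+\sum_{k=1}^K\mathbb E\,|\mathcal T(AF_1,\dots,R_k,\dots,AF_K)|^2 .
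\tag{9}
$$

**Step 2: the linear map is close to a symmetry.** Define $\Psi(A)=(A^*\mathcal T,A^\top\mathbf 1)$. Then $G=\Psi^{-1}(\Psi(I))$, and (9) gives $|\Psi(A)-\Psi(I)|=O(\varepsilon)$.

For invertible $B$, let $B^*$ also denote the invertible linear map $(\mathcal S,v)\mapsto(B^*\mathcal S,B^\top v)$. We have $\Psi(AB)=B^*\Psi(A)$ for all $A$, and hence
$$
D\Psi(B)[EB]=B^*D\Psi(I)[E].
\tag{10}
$$
Thus $\Psi$ has constant rank on $GL(V)$. By the constant rank theorem, $\Psi$ is a linear map in suitable smooth coordinates near each point of $G$. Each such point therefore has a neighborhood, with compact closure in $GL(V)$, on which $\operatorname{dist}(A,G)=O(|\Psi(A)-\Psi(I)|)$.

Our matrix $A$ lies in a fixed closed ball, and finitely many of these neighborhoods cover the intersection of this ball with $G$. By compactness, $A$ lies in one of them when $\varepsilon$ is small. Consequently, the least singular value of $A$ is bounded below, and $|A-A'|=O(\varepsilon)$ for some $A'\in G$.

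**Step 3: the residual is small.** The second moment matrix of $AF$ is now bounded below. The sum in (9) is therefore at least a constant times $\mathbb E\,q(R(X))$, where
$$
q(v)=\sum_{k=1}^K|\mathcal T(\cdot,\dots,v,\dots,\cdot)|^2
$$
with $v$ in position $k$. The form $q$ is positive definite on $V$, since $V\cap\mathcal N=\{0\}$. Hence $\|R\|=O(\varepsilon)$, and
$$
\|\pi f-A'F\|=O(\varepsilon),\qquad A'\in G,\quad|A'|=O(1).
\tag{11}
$$

**Part (A).** Taking $\varepsilon=0$ in (11) gives one inclusion. The other follows from the definition of $G$.

**Part (B).** Let $Q=\pi\Delta$. Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints, where the constant depends only on the constraint matrix. So for $a\in\Delta$ and $v\in Q$, the nearest $a'\in\Delta$ with $\pi a'=v$ satisfies
$$
|a-a'|=O(|\pi a-v|).
\tag{12}
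$$
This nearest point depends measurably on $(a,v)$.

Write the polytope as $Q=\{v\in V:\mathbf 1^\top v=1,\ \psi_j^\top v\ge0\text{ for all }j\}$, with unit vectors $\psi_j\in V$. Since $0\le\psi_j^\top\pi f\le1$, there is a constant $c>0$ such that
$$
\mathbb E[\psi_j^\top\pi f]\ge\mathbb E(\psi_j^\top\pi f)^2\ge\mathbb E(\psi_j^\top AF)^2\ge2c .
$$
Let $\bar F=\mathbb EF\in Q$. By (11), $\psi_j^\top A'\bar F\ge c$ for small $\varepsilon$. Define pointwise
$$
e=|\pi f-A'F|,\qquad t=\min\{1,e/c\},\qquad F'=(1-t)F+t\bar F .
$$
Then $F'\in Q$. Also $\psi_j^\top A'F'\ge-(1-t)e+tc\ge0$, so $A'F'\in Q$. Both $\|F'-F\|$ and $\|A'F'-\pi f\|$ are $O(\varepsilon)$.

By (12), there are predictors $f_0'$ and $f'$, within $O(\varepsilon)$ of $f_0$ and $f$, with $\pi f_0'=F'$ and $\pi f'=A'F'$. They are equivalent because $A'\in G$.

**Part (C).** If $A'\in G$ and $A'F\notin Q$ with positive probability, then
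$$
\|\pi f-A'F\|^2\ge\mathbb E\operatorname{dist}(A'F,Q)^2>0 .
$$
The right-hand side does not depend on $f$. Since $G$ is finite, (11) excludes all such $A'$ for small $\varepsilon$. So $A'F\in Q$ almost surely, and (12) gives a member of $[f_0]$ within $O(\varepsilon)$ of $f$.

**Part (D).** Now $\pi=I$. We first show that a column-stochastic $A\in G$ lies in $\operatorname{Aut}(T)$. Its powers are stochastic, so some subsequence $A^{n_i}$ converges. The limit belongs to the closed set $G$ and is therefore invertible. Hence $A^{n_{i+1}-n_i-1}\to A^{-1}$, and $A^{-1}$ is stochastic. Thus $A$ is a linear bijection of $\Delta$ and permutes its vertices.

If $Af_0$ is a predictor and every vertex lies in the support of $f_0(X)$, then $A$ is stochastic. With (A), this identifies $[f_0]$.

Next we claim that, for all stochastic matrices $S$,
$$
\operatorname{dist}(S,\operatorname{Aut}(T))=O(|\Psi(S)-\Psi(I)|).
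\tag{13}
$$
Otherwise there are stochastic $S_n\notin\operatorname{Aut}(T)$ with $|\Psi(S_n)-\Psi(I)|=o(\operatorname{dist}(S_n,\operatorname{Aut}(T)))$. A subsequence converges to some $P\in\operatorname{Aut}(T)$. Replacing $S_n$ by $P^{-1}S_n$ changes neither side, so we may assume that $S_n\to I$.

Along a further subsequence, $(S_n-I)/|S_n-I|\to E$, where $|E|=1$ and $D\Psi(I)[E]=0$. The matrix $E$ has nonnegative off-diagonal entries and zero column sums, so $e^{tE}$ is stochastic for $t\ge0$. By (10), $\Psi(e^{tE})$ is constant in $t$. Every $e^{tE}$ is then a permutation matrix, which forces $E=0$. This contradiction proves (13).

Finally, suppose that each event $f_0(X)=e_c$ has positive probability. Restricting (11) to this event gives $\operatorname{dist}(A'e_c,\Delta)=O(\varepsilon)$. So $A'$ is within $O(\varepsilon)$ of a stochastic matrix $S$, and $|\Psi(S)-\Psi(I)|=O(\varepsilon)$. By (13) and (11), $\|f-Pf_0\|=O(\varepsilon)$ for some $P\in\operatorname{Aut}(T)$. ∎

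### A.8 Proof of Proposition 12

Let $u=\mathbf 1/C$, and define $L_f:\mathbf 1^\perp\to L^2(\mu)$ by $(L_fv)(x)=(f(x)-u)^\top v$. The operator $M_f=L_fL_f^*$ has integral kernel $p_f(1\mid x,x')-1/C$ and rank less than $C$. Total variation is at most Hellinger distance in our normalization, so
$$
\|M_f-M_g\|_{\rm tr}\le\sqrt{2C}\,\|M_f-M_g\|_{\rm HS}\le\sqrt{2C}\,h(f,g).
$$
Let $U$ minimize $\|Uf-g\|$ among orthogonal matrices fixing $u$. Then
$$
\begin{aligned}
\|Uf-g\|^2&=\operatorname{tr}M_f+\operatorname{tr}M_g-2\|L_f^*L_g\|_{\rm tr}\\
&\le\|M_f^{1/2}-M_g^{1/2}\|_{\rm HS}^2\le\|M_f-M_g\|_{\rm tr}.
\end{aligned}
$$
The first inequality uses $\|L_f^*L_g\|_{\rm tr}\ge\operatorname{tr}(M_f^{1/2}M_g^{1/2})$, which follows from polar decomposition. The second is the inequality of Powers and Størmer (1970) for positive operators.

Put $e=|Uf-g|$, $t=\min\{1,Ce\}$, $f'=(1-t)f+tu$ and $g'=Uf'$. The coordinates of $g'$ sum to one and are at least $-(1-t)e+t/C\ge0$. Thus $f'$ and $g'$ are equivalent predictors. Since $|f-f'|\le Ce$ and $|g-g'|\le(C+1)e$, the upper bound follows.

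For the lower bound, $\|f-u\|^2=\operatorname{tr}M_f$ is constant on equivalence classes. Hence $\rho(f,g)\ge\big|\|f-u\|-\|g-u\|\big|$. Take the constant predictors $u$ and $u+tv$, where $v\perp\mathbf 1$ is a unit vector and $t=(4CN)^{-1/4}$. The two errors of any estimate sum to at least $t$.

The observations are Bernoulli with means $1/C$ and $1/C+t^2$, so the KL divergence of the second law from the first is at most $2Ct^4=1/(2N)$. Pinsker's inequality puts the two sample laws within total variation $1/2$, and the two-point bound applies. ∎

### A.9 Proof of Proposition 13

In both cases, $\mathcal T(e_i,e_i,v)_1=\mathbf 1^\top v-v_i$. For $v\in\mathcal N$, the left-hand side and $\mathbf 1^\top v$ both vanish, so $\mathcal N=\{0\}$. Case (B) now follows from Theorem 11(D) and Lemma 3.

In case (A), every $a\in\mathbb R^C$ with $\mathbf 1^\top a=1$ satisfies
$$
\mathcal T(a,e_j,a)_1=a_j(1-a_j).
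$$
Among these vectors, the vertices of $\Delta$ are therefore exactly those for which the linear form $\mathcal T(a,\cdot,a)_1$ vanishes. Every $A\in G$ is invertible and preserves this property, so it permutes the vertices. Conversely, every permutation preserves $T$. Thus $G$ is the finite group of permutation matrices. Theorem 11(A), Theorem 11(C) and Lemma 3 complete the proof. ∎
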